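# The Limits of Filtering Attributes Through Links: A Sharp Threshold for Two Clusters with Many Weak Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neville, Adler and Jensen cluster attributed graphs by weighting each link with the fraction of attributes on which its endpoints agree. We ask what could be gained from a different similarity or a different algorithm. We study two balanced clusters on $n$ objects with logarithmic degrees. Each object has $k$ conditionally independent binary attributes of root-mean-square bias $\tau$, where $k\tau^2$ is at least of order $\log n$ and $k\tau^4$ is bounded. We determine the minimax exact recovery threshold, and the error exponent below it, over all algorithms and all link weights of $o(\tau^{-2})$ bits computed from the graph and the attributes of the two endpoints. The matching coefficient is optimal in this class, but the whole class loses information. When $k\tau^2$ is of order $\log n$ and $k\gg\log^2 n$, no metric in the class improves the worst-case threshold given by the links alone. A dense matrix of matching coefficients keeps improving it for all $k=o(n\log n)$. The lower bound holds even if the algorithm knows the attribute distributions.

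## 1 Introduction

When objects have both links and attributes, a convenient way to cluster them is to merge the two into one similarity matrix and partition that matrix. Neville, Adler and Jensen [17] compared six such matrices. Their preferred one, *LinkAsFilter*, puts the matching coefficient of the two attribute vectors on each link and zero elsewhere. It is as sparse as the graph, and it did well in their simulations. They noted that it discards data, found that this hurt on small samples, and left theoretical performance bounds to future work.

There are two natural ways to improve their method while keeping its sparsity pattern. One can replace the partitioning algorithm, or one can replace the matching coefficient with a better comparison of the endpoints. This paper finds the limit of both improvements together.

We use the two-cluster generator of [17] with logarithmic degrees and many weak attributes, whose biases may differ and are unknown to the metric. The total attribute signal $k\tau^2$ is at least of order $\log n$, and the signal $k\tau^4$ in a single matching coefficient is bounded. We prove three things in this setting.

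* An explicit exponent $\rho$ governs recovery. From the *LinkAsFilter* matrix, a polynomial-time algorithm makes at most $n^{1-\rho+o(1)}$ errors, and none if $\rho>1$.
* If $\rho<1$, every algorithm using any pairwise link weights of $o(\tau^{-2})$ bits makes at least $n^{1-\rho-o(1)}$ errors for some choice of biases. This covers the cosine, Dice, Jaccard and Euclidean measures, and every pairwise similarity stored at fixed precision.
* The loss can be polynomial. In an example with $k=n$, a dense matrix allows exact recovery when $\tau^2$ is of order $(\log n)/n$, while these filters need order $n^{-1/2}$.

The main difficulty is that the weights at an object are dependent and are arbitrary functions of its attributes. We show that, taken together, they are no more useful than a classifier trained only on the object's neighbors. In effect, filtering reduces the sample size from $n$ to the degree.

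Section 2 states the problem and the two main results. Section 3 gives the algorithm, proves both results, and examines metrics outside the class. Section 4 evaluates the exponent. Sections 5 and 6 discuss earlier work and what remains open.

## 2 Clustering Filtered Data

**Data.** The objects $V=\{1,\dots,n\}$ have independent uniform labels $\sigma_i\in\{\pm1\}$. Given the labels, all links and attribute vectors are independent. Fix $a>b>0$. A pair is linked in the graph $G$ with probability $p=a\log n/n$ if its labels agree, and $q=b\log n/n$ otherwise. Object $i$ has attributes $x_i\in\{\pm1\}^k$ with law $P_{\sigma_i\mu}$, where

$$P_\mu(x)=\prod_{l=1}^k\frac{1+\mu_lx_l}{2},\qquad \mu\in(-1,1)^k .$$

The number $k$ and the bias scale $\tau>0$ depend on $n$. Put $\Lambda=k\tau^2$. We assume throughout that

$$\frac{\Lambda}{2\log n}\to Q\in(0,\infty],\qquad \frac{k\tau^4}{2}\to s\in[0,\infty). \tag{1}$$

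It follows that $\tau^2\log n\to\gamma:=s/Q$, which is zero if $Q=\infty$. The bias vector belongs to

$$\mathcal M_n=\Big\{\mu\in(-1,1)^k:\ \big|\|\mu\|_2^2-\Lambda\big|\le\sqrt\Lambda,\ \ \|\mu\|_4^4\le\sqrt\Lambda\Big\}.$$

For large $n$ this class contains $\{\pm\tau\}^k$. The attribute generator of [17] is the case $\mu=(\tau,\dots,\tau)$.

The error $\operatorname{err}(\hat\sigma)$ is the smaller of the Hamming distances from $\hat\sigma$ to $\sigma$ and to $-\sigma$. *Exact recovery* means that the error is zero with high probability (w.h.p.), that is, with probability tending to one.

**Metrics.** A *$B$-bit filter metric* gives each link $ij$ a weight

$$W_{ij}=f_{G,ij}(x_i,x_j),$$

where each function $f_{G,ij}$ takes at most $2^B$ values. Other pairs have weight zero. The functions may differ between links and may depend on the whole graph and on $a,b,k,\tau$. They may not depend on $\mu$ or on the attributes of other objects.

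*LinkAsFilter* uses the matching coefficient $\frac12+\frac1{2k}\langle x_i,x_j\rangle$. Like the cosine, Dice, Jaccard and Euclidean measures, it is a function of the $2\times2$ contingency table of $x_i$ and $x_j$. Such a function takes at most $(k+1)^3$ values. Since $k=O(\tau^{-4})$, it needs only $B=O(\log(1/\tau))=o(\tau^{-2})$ bits.

**Results.** For $D\ge0$ define

$$I(D)=\frac{a+b}{2}-D+D\log\frac{D}{\sqrt{ab}},\qquad \psi(D)=\frac{sD}{1+\gamma D},$$

and let

$$\rho=\min_{D\ge0}\,\{I(D)+\psi(D)\},\qquad \rho_0=\min_{D\ge 0} I(D)=\frac{(\sqrt a-\sqrt b)^2}{2}. \tag{2}$$

The threshold for exact recovery from the links alone is $\rho_0=1$ [1, 14].

**Proposition 1:** *Assume (1). There is a polynomial-time algorithm, given the LinkAsFilter matrix and $a,b,k,\tau$, such that for every $\varepsilon>0$,*
$$\operatorname{err}(\hat\sigma)\le n^{1-\rho+\varepsilon}\quad\text{w.h.p., uniformly over }\mu\in\mathcal M_n .$$
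*In particular, it achieves exact recovery if $\rho>1$.*

**Proposition 2:** *Assume (1), $\rho<1$ and $B=o(\tau^{-2})$. Take any sequence of $B$-bit filter metrics and any estimators $\hat\sigma=\hat\sigma(G,W,\mu)$. For every $\varepsilon\in(0,1-\rho)$ there is a sequence $\mu\in\mathcal M_n$ for which*
$$\operatorname{err}(\hat\sigma)\ge n^{1-\rho-\varepsilon}\quad\text{w.h.p.}$$
*If $\gamma=0$, then $\mu$ can be taken in $\{\pm\tau\}^k$.*

The two terms in (2) have a direct meaning. About a fraction $n^{-I(D)}$ of the objects have $D\log n$ neighbors split evenly between the clusters, so their links say almost nothing about their labels. The best filter misclassifies such an object with probability about $n^{-\psi(D)}$.

## 3 Clustering with Filter Metrics

### 3.1 Algorithm

The algorithm follows the leave-one-out refinement scheme of Gao, Ma, Zhang and Zhou [10]. Its attribute term has a degree-dependent weight,

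$$w_d=\frac{\tau^2}{1+\tau^2d}.$$

Write $A$ for the adjacency matrix and $N(i)$ for the neighbors of $i$, and let $\operatorname{sign}(0)=1$.

* *Input*: the *LinkAsFilter* matrix $W$, and $a,b,k,\tau$.
* *Algorithm*:
  1. Read $A$ from the support of $W$. On each link compute $\langle x_i,x_j\rangle=k(2W_{ij}-1)$.
  2. For each $i$, delete row and column $i$ from $A-\frac{p+q}{2}\mathbf 1\mathbf 1^{T}$. Let $z^{(i)}$ be the sign vector of an eigenvector for the largest eigenvalue, chosen using this submatrix only.
  3. With $J_i=N(i)$, compute
  $$T_i=\frac12\log\frac ab\sum_{j\in N(i)}z^{(i)}_j+w_{|J_i|}\sum_{j\in J_i}z^{(i)}_j\langle x_i,x_j\rangle .$$
  4. Output $\hat\sigma_i=\operatorname{sign}(T_i)\cdot\operatorname{sign}\big(\sum_{j\ne1,i}z^{(1)}_jz^{(i)}_j\big)$.

### 3.2 Algorithm Correctness

Define the increasing function

$$\phi(d)=\frac{\Lambda\, d\,w_d}{2}=\frac{k\tau^4}{2}\cdot\frac{d}{1+\tau^2d}.$$

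By (1), $\phi(D\log n)=(\psi(D)+o(1))\log n$, uniformly for bounded $D$. The following estimate is proved in the appendix.

**Proposition 3:** *Fix $\mu\in\mathcal M_n$, the labels, an object $i$, and a set $J\subseteq V\setminus\{i\}$ of size $d$. Let $z\in\{\pm1\}^J$ differ from $\sigma$ in $t$ places. With $\zeta=4\Lambda^{-1/2}+2\tau^4=o(1)$,*
$$\mathbb E\exp\Big(-\sigma_iw_d\sum_{j\in J}z_j\langle x_i,x_j\rangle\Big)\le\exp\big(-(1-\zeta)\phi(d)+4\Lambda w_d\,t\big).$$

Since $\Lambda w_d\le k\tau^4=O(1)$, each wrongly labeled neighbor costs only a constant factor.

*Proof of Proposition 1.* A link has weight zero only if $x_i=-x_j$. For a given pair this has probability at most $2^{-k}e^{\|\mu\|_2^2}$. Here $\|\mu\|_2^2=o(k)$, and $k=\Lambda/\tau^2$ is at least of order $\log^2n$. So Step 1 is correct w.h.p., and we analyze the remaining steps with the true $A$.

We use Theorem 5.2 of Lei and Rinaldo [12]. It states that if links are independent with probabilities at most $\Delta/n$, where $\Delta\ge c_0\log n$, then $\|A-\mathbb EA\|\le c\sqrt\Delta$ with probability at least $1-1/n$. The constant $c$ depends only on $c_0>0$. Applied conditionally on $\sigma$, it gives

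$$\Big\|A-\tfrac{p+q}{2}\mathbf 1\mathbf 1^T-\tfrac{p-q}{2}\sigma\sigma^T\Big\|=O(\sqrt{\log n})\quad\text{w.h.p.}$$

The same bound then holds for all principal submatrices. The rank-one term has an eigenvalue of order $\log n$. By the Davis–Kahan theorem, each unit eigenvector in Step 2 is within $O(1/\sqrt{\log n})$ of $\pm(\sigma_j)_{j\neq i}/\sqrt{n-1}$. A wrong sign contributes at least $1/(n-1)$ to the squared distance. Hence there is a constant $c_1$ such that w.h.p. the following events hold for all $i$:

$$\mathcal G_i=\{\text{for some sign }\epsilon_i,\ \ \epsilon_iz^{(i)}\text{ differs from }\sigma\text{ in at most }c_1n/\log n\text{ places}\}.$$

On their intersection the second factor in Step 4 is $\epsilon_1\epsilon_i$. Therefore $\hat\sigma_i\ne\epsilon_1\sigma_i$ only if $\sigma_i\epsilon_iT_i\le0$.

Condition on labels whose cluster sizes are within $n^{2/3}$ of $n/2$, as holds w.h.p. Condition also on a graph $G-i$ for which $\mathcal G_i$ holds. This fixes $z^{(i)}$, and we may take $\epsilon_i=1$. The links at $i$ and all attributes retain their laws given the labels.

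Let $t$ count the neighbors of $i$ that $z^{(i)}$ labels wrongly. Among its other neighbors, let $N_+$ be in the cluster of $i$ and $N_-$ in the opposite cluster. These three counts are independent. Proposition 3 and the monotonicity of $\phi$ give, for a constant $c_2$,

$$\Pr(\sigma_iT_i\le0)\le\mathbb E e^{-\sigma_iT_i}\le\mathbb E\big[e^{c_2t}\big]\;\mathbb E\Big[(b/a)^{(N_+-N_-)/2}e^{-(1-\zeta)\phi(N_++N_-)}\Big].$$

The first factor is at most $\exp(e^{c_2}p\,c_1n/\log n)=O(1)$.

The counts $N_+$ and $N_-$ are binomial with $(\frac12+o(1))n$ trials and probabilities $p$ and $q$. Apply $\binom mu\le m^u/u!$ to both, and sum over $N_++N_-=d$ by the binomial theorem. The second factor is then at most

$$n^{-(a+b)/2+o(1)}\sum_{d\ge0}\frac{\lambda^d}{d!}e^{-(1-\zeta)\phi(d)},\qquad\lambda=(1+o(1))\sqrt{ab}\,\log n. \tag{3}$$

Fix $c_3>\max(e^2\sqrt{ab},\rho)$ and use $d!\ge(d/e)^d$. The terms with $d>c_3\log n$ sum to $O(n^{-c_3})$. A term with $d=D\log n$ and $D\le c_3$, including the prefactor, is at most $n^{-I(D)-\psi(D)+o(1)}$, uniformly in $D$. So (3) is at most $n^{-\rho+o(1)}$.

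Thus the expected number of objects $i$ for which $\mathcal G_i$ holds and $\sigma_i\epsilon_iT_i\le0$ is at most $n^{1-\rho+o(1)}$. Markov's inequality completes the proof. □

### 3.3 Asymptotic Lower Bound

Once the graph and the neighbors' attributes are fixed, the weights at an object reveal one cell of a partition of $\{\pm1\}^k$. We draw $\mu$ at random, so that the partition cannot be adapted to it beyond what the neighbors reveal. The next two propositions show that a partition with few cells gains little from the remaining randomness of $\mu$.

Call a random vector $\mu\in(-1,1)^k$ with mean $m$ *$(c,\eta)$-regular*, for $c>0$, if its coordinates are independent and, for every $l$ and both signs,

$$|m_l|\le1-c,\qquad\mathbb E\,\frac{1\pm m_l}{1\pm\mu_l}\le1+\eta .$$

**Proposition 4:** *Let $\mu$ be $(c,\eta)$-regular and put $\delta=4\eta/c^3$. For every nonempty $C\subseteq\{\pm1\}^k$,*
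$$\mathbb E\log P_\mu(C)\ge(1+\delta)\log P_m(C).$$

*Proof.* Write $P[f]$ for the mean of $f$ under $P$. We prove that every positive function $f$ satisfies

$$\mathbb E\log P_\mu[f]\ge(1+\delta)\log P_m\big[f^{1/(1+\delta)}\big]. \tag{4}$$

Letting $f$ decrease to the indicator of $C$ then gives the claim.

First let $k=1$. We use the Gibbs variational formula $\log P[f]=\max_\nu\{\nu[\log f]-\mathrm{KL}(\nu\|P)\}$. It shows that the right side of (4) equals $\nu[\log f]-(1+\delta)\mathrm{KL}(\nu\|P_m)$ for some distribution $\nu$.

Choose $x_0\in\{\pm1\}$ with $\nu(x_0)\le P_m(x_0)$. Write $\theta=P_\mu(x_0)$, $\bar\theta=P_m(x_0)=\mathbb E\theta$, and $\nu(x_0)=r\bar\theta$ with $r\in[0,1]$. Define $\nu_\theta$ by $\nu_\theta(x_0)=r\theta$. Since $\mathbb E\nu_\theta=\nu$, the left side of (4) is at least $\nu[\log f]-\mathbb E\,\mathrm{KL}(\nu_\theta\|P_\mu)$. It remains to compare the two divergences.

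Put $Y=(1-r\theta)/(1-r\bar\theta)$ and $Z=(1-\theta)/(1-\bar\theta)$. Both have mean one, and $Y-Z=\frac{1-r}{1-r\bar\theta}(1-Z)$. Using $\log u\le u-1$,

$$\begin{aligned}
\mathbb E\,\mathrm{KL}(\nu_\theta\|P_\mu)-\mathrm{KL}(\nu\|P_m)&=(1-r\bar\theta)\,\mathbb E\Big[Y\log\frac YZ\Big]\le(1-r\bar\theta)\,\mathbb E\frac{(Y-Z)^2}{Z}\\
&=\frac{(1-r)^2}{1-r\bar\theta}\Big(\mathbb E\frac1Z-1\Big)\le\frac{(1-r)^2\eta}{1-\bar\theta}.
\end{aligned}$$

Pinsker's inequality gives $\mathrm{KL}(\nu\|P_m)\ge2\bar\theta^2(1-r)^2$. Both $\bar\theta$ and $1-\bar\theta$ are at least $c/2$. So the last expression is at most $\delta\,\mathrm{KL}(\nu\|P_m)$, which proves (4) for $k=1$.

For larger $k$, write $\mu=(\mu_1,\mu')$ and $g(u)=P_{\mu'}[f(u,\cdot)]$ for $u=\pm1$. The one-dimensional case gives

$$\mathbb E_{\mu_1}\log P_\mu[f]\ge(1+\delta)\log\sum_{u=\pm1}P_{m_1}(u)\exp\Big(\frac{\log g(u)}{1+\delta}\Big).$$

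The right side is convex and increasing in $(\log g(1),\log g(-1))$. Average over $\mu'$ and use Jensen's inequality to replace each $\log g(u)$ by its mean. The induction hypothesis, applied to $f(u,\cdot)$, now yields (4). □

For a partition $\mathcal C$ of $\{\pm1\}^k$, define its *overlap*

$$\Omega=\sum_{C\in\mathcal C}\min\{P_\mu(C),P_{-\mu}(C)\}.$$

This is twice the Bayes error of an observer who knows $\mu$, sees the cell containing an object's attributes, and guesses its label. Write $(u)_+=\max(u,0)$.

**Proposition 5:** *Let $\mu$ and $\delta$ be as in Proposition 4, and let $\mathcal C$ be a fixed partition with at most $M$ cells. Put $K=-\frac12\sum_l\log(1-m_l^2)$ and $h_l=\operatorname{artanh}m_l$. Then*
$$\mathbb E\Big(\log\frac1\Omega-K-\|h\|_2\Big)_+\le2+2\delta(\log M+K).$$

*Proof.* Let $U$ be uniform on the cube, so that $K=\mathrm{KL}(U\|P_{\pm m})$. By Jensen's inequality,

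$$\begin{aligned}
\log\frac1\Omega&\le\sum_CU(C)\max_\pm\log\frac{U(C)}{P_{\pm\mu}(C)}\\
&\le\sum_CU(C)\max_\pm\log\frac{U(C)}{P_{\pm m}(C)}+\sum_\pm\sum_CU(C)\Big(\log\frac{P_{\pm m}(C)}{P_{\pm\mu}(C)}\Big)_+ .
\end{aligned}\tag{5}$$

We have $P_{\pm m}(x)/U(x)=\exp(-K\pm\langle h,x\rangle)$. Jensen's inequality within a cell gives

$$\log\frac{U(C)}{P_{\pm m}(C)}\le K+\big|\mathbb E_U[\langle h,x\rangle\mid C]\big| .$$

So the first sum in the last line of (5) is at most $K+\mathbb E_U|\langle h,x\rangle|\le K+\|h\|_2$.

For the second sum, fix a cell and a sign, and let $X=P_{\pm\mu}(C)/P_{\pm m}(C)$. Independence of the coordinates of $\mu$ gives $\mathbb EX=1$. Proposition 4 applies to either sign, because $P_{-\mu}(C)=P_\mu(-C)$. Therefore

$$\mathbb E(-\log X)_+=\mathbb E(\log X)_+-\mathbb E\log X\le1+\delta\log\frac1{P_{\pm m}(C)} .$$

Finally, $\sum_CU(C)\log(1/P_{\pm m}(C))$ is the entropy of the cell under $U$ plus the divergence between the two cell distributions. By data processing, it is at most $\log M+K$. □

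We now choose the prior on $\mu$. Its coordinates are independent.

* If $\gamma=0$, each $\mu_l$ is uniform on $\{\pm\tau\}$.
* If $\gamma>0$, each $(1+\mu_l)/2$ is $\mathrm{Beta}(\alpha,\alpha)$, where $2\alpha+1=\tau^{-2}$.

In both cases $\mathbb E\mu_l^2=\tau^2$ and $\mathbb E\mu_l^4\le3\tau^4$. Since $k\tau^4=O(1)$ and $\Lambda\to\infty$, the Chebyshev and Markov inequalities show that $\mu\in\mathcal M_n$ w.h.p.

**Proposition 6:** *Assume (1) and $B=o(\tau^{-2})$. Let $d=(D+o(1))\log n$ with $D>0$ fixed. Draw $\mu$ from the prior, and then draw $y_1,\dots,y_d$ independently from $P_\mu$. Let $\mathcal C$ have at most $2^{Bd}$ cells and depend only on $y_1,\dots,y_d$. Uniformly over the rule for choosing $\mathcal C$,*
$$\mathbb E\Big(\log\frac1\Omega-\psi(D)\log n\Big)_+=o(\log n).$$

*Proof.* Let $m$ be the posterior mean of $\mu$ given the $y_j$. The appendix shows that the posterior is always $(c,O(\tau^2))$-regular for a constant $c>0$, and that

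$$\tfrac12\mathbb E\|m\|_2^2\le(\psi(D)+o(1))\log n. \tag{6}$$

The coordinates $m_l$ are independent, and $\mathbb Em_l^4\le\mathbb E\mu_l^4\le3\tau^4$ by Jensen's inequality. Hence $\operatorname{Var}\|m\|_2^2$ and $\mathbb E\|m\|_4^4$ are $O(1)$. Since $|m_l|\le1-c$,

$$K+\|h\|_2\le\tfrac12\|m\|_2^2+O\big(\|m\|_4^4+\|m\|_2\big).$$

With (6), this gives $\mathbb EK=O(\log n)$ and $\mathbb E(K+\|h\|_2-\psi(D)\log n)_+=o(\log n)$.

Conditionally on the $y_j$ the partition is fixed, so Proposition 5 applies. The mean of its right side is $2+O(\tau^2)(Bd+\log n)=o(\log n)$. Adding the two estimates proves the claim. □

This bounds what the weights can say about one object. It remains to find many objects for which the weights are the only evidence.

*Proof of Proposition 2.* Draw $\mu$ from the prior. Let $D$ attain the minimum defining $\rho$. Then $D>0$, because $I'(0+)=-\infty$ and $\psi'\le s$.

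*Step 1: many objects have evenly split links.* Let $R$ consist of the first $\lfloor n/\log^3n\rfloor$ objects. Generate the links inside $R$ in two stages. First mark each pair with probability $p$, independently of everything else. Then link a marked pair with probability $1$ if its labels agree and $q/p$ otherwise. Let $R_0$ consist of the objects of $R$ that lie in no marked pair. All their neighbors lie outside $R$.

Since $|R|p\to0$, w.h.p. $|R_0|\ge|R|/2$. Also, w.h.p. the cluster sizes $n_+,n_-$ in $V\setminus R$ differ by at most $n^{2/3}$. We work on these two events.

Let $\ell=\lfloor\frac D2\log n\rfloor$, and let $L$ be the set of objects in $R_0$ with exactly $\ell$ neighbors in each cluster. Given the marks and labels, objects of $R_0$ belong to $L$ independently. By Stirling's formula, each does so with probability

$$n^{-(a+b)/2+o(1)}\,\frac{(\frac a2\log n)^\ell(\frac b2\log n)^\ell}{(\ell!)^2}=n^{-I(D)+o(1)} .$$

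Since $I(D)\le\rho<1$, w.h.p. $|L|\ge n^{1-I(D)-o(1)}$.

*Step 2: these objects pose independent problems.* Let $\mathcal F_0$ be the information consisting of the marks, $G$, and the labels outside $R_0$. It determines $L$ and $n_\pm$. Let $\mathcal F$ contain in addition $\mu$ and the attributes outside $R_0$. We give $\mathcal F$ to the estimator.

No factor of the joint likelihood involves the labels or attributes of two objects of $R_0$. Thus the pairs $(\sigma_i,x_i)$, $i\in R_0$, are independent given $\mathcal F$. For $i\in L$ the conditional odds of $\sigma_i=1$ are

$$\Big(\frac{1-p}{1-q}\Big)^{n_+-n_-}=1+o(1),$$

so each label has conditional probability at least $1/3$.

Weights on links that avoid $R_0$ are determined by $\mathcal F$. The weights at $i\in R_0$ are functions of $\mathcal F$ and $x_i$. For $i\in L$, they reveal the cell of $x_i$ in a partition with at most $2^{2\ell B}$ cells. That partition depends only on $G$ and the attributes of the neighbors of $i$. Let $\Omega_i$ be its overlap.

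*Step 3: the overlaps have a large sum.* Given $\mathcal F_0$, the vector $\mu$ still has its prior law. Given also $\mu$, the vectors $\sigma_jx_j$, $j\in N(i)$, are independent samples from $P_\mu$. Proposition 6 and Markov's inequality give, uniformly over $i\in L$,

$$\Pr\big(\Omega_i<n^{-\psi(D)-\varepsilon/3}\mid\mathcal F_0\big)=o(1).$$

By Markov's inequality again, w.h.p. this event occurs for at most half of $L$. Step 1 then gives

$$\sum_{i\in L}\Omega_i\ge n^{1-\rho-\varepsilon/2}\quad\text{w.h.p.} \tag{7}$$

*Step 4: counting errors.* We twice use a consequence of Chebyshev's inequality: a sum of independent $[0,1]$-valued variables whose mean tends to infinity is w.h.p. at least half its mean.

Let $\beta_i$ be the smaller of the two probabilities $\Pr(\sigma_i=\pm1\mid\mathcal F,W)$. By Step 2, the $\beta_i$ for $i\in L$ are independent given $\mathcal F$, with conditional means at least $\Omega_i/3$. By (7), w.h.p. $\sum_{i\in L}\beta_i\ge\frac16n^{1-\rho-\varepsilon/2}$.

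Now condition on $\mathcal F$, $W$ and any randomness used by the estimator. The vector $\hat\sigma$ is fixed, and the labels in $L$ are still independent. Each of $\hat\sigma$ and $-\hat\sigma$ is wrong at $i$ with probability at least $\beta_i$. So w.h.p. both make at least $\frac1{12}n^{1-\rho-\varepsilon/2}\ge n^{1-\rho-\varepsilon}$ errors.

This probability is averaged over a prior that gives $\mathcal M_n$ mass $1-o(1)$. The conclusion therefore holds for some sequence $\mu\in\mathcal M_n$ in the support of the prior. □

### 3.4 Other Similarity Metrics

Proposition 2 concerns metrics that compare only linked pairs and use short weights. The next two results show that neither restriction can be dropped.

#### 3.4.1 Comparing All Pairs

The metric *WtLinkAttr* of [17] is, up to scale, the matching coefficient of every pair plus a multiple of the link indicator. When the multiple exceeds one, as in *WtLinkAttr2*, the matrix determines $G$ and all products $\langle x_i,x_j\rangle$. The following benchmark is a binary counterpart of the Gaussian result of Abbe, Fan and Wang [2].

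**Proposition 7:** *Assume (1) and $n\tau^2\to\infty$. Given $G$ and all matching coefficients, the algorithm with $J_i=V\setminus\{i\}$ achieves exact recovery whenever $\rho_0+Q>1$, uniformly over $\mu\in\mathcal M_n$.*

*Proof.* Condition as in the proof of Proposition 1. Apply Proposition 3 with $d=n-1$ and $t\le c_1n/\log n$. We have $\phi(n-1)=(1-o(1))\Lambda/2$ and $4\Lambda w_{n-1}t\le4\Lambda t/(n-1)=o(\Lambda)$. The link term is conditionally independent of the attribute term. By (3) with $\phi$ replaced by zero, it contributes at most $n^{-\rho_0+o(1)}$. Hence

$$\Pr(\sigma_iT_i\le0)\le n^{-\rho_0+o(1)}e^{-(1-o(1))\Lambda/2}=o(1/n),$$

and a union bound finishes the proof. □

#### 3.4.2 Using Longer Weights

Long weights can carry the attribute vectors themselves, using Rabin's information dispersal [18].

**Proposition 8:** *Assume (1), $Q<\infty$ and $(a+b)/2>1$. There is a filter metric with $B=O(\tau^{-2})$ for which $G$ and $W$ determine all attribute vectors w.h.p.*

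*Proof.* Each degree is binomial with mean $(\frac{a+b}2+o(1))\log n$. By Chernoff's bound and a union bound, there is a constant $c>0$ such that w.h.p. all degrees are at least $\ell=\lceil c\log n\rceil$.

Take the field with $2^v$ elements, where $v=\max(\lceil k/\ell\rceil,\lceil\log_2n\rceil)$. By (1), $v=O(\tau^{-2})$. Identify the objects with distinct field elements, and encode $x_i$ in the coefficients of a polynomial $g_i$ of degree less than $\ell$. Let the weight of link $ij$ encode $(g_i(j),g_j(i))$, using $2v$ bits. Any $\ell$ links at $i$ determine $g_i$. □

Suppose also that $n\tau^2\to\infty$ and $\rho<1<\rho_0+Q$. Then Propositions 7 and 8 give exact recovery with $O(\tau^{-2})$ bits per link, while Proposition 2 rules it out with $o(\tau^{-2})$. The order of the bit budget is therefore sharp in this range.

## 4 Metric Performance

Formula (2) has three regimes.

| Regime | Filter exponent |
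|---|---|
| $s=0$, for example $Q<\infty$ and $k\gg\log^2n$ | $\rho=\rho_0$ |
| $s>0$ and $Q<\infty$, so $k\sim(2Q^2/s)\log^2n$ | $\rho_0<\rho<\rho_0+Q$ |
| $Q=\infty$ | $\rho=\frac{a+b}{2}-\sqrt{ab}\,e^{-s}$ |

In the first row $\psi=0$. In the second, $0<\psi(D)<Q$ for all $D>0$. In the third, the minimum is at $D=\sqrt{ab}\,e^{-s}$.

In the first and third rows $\gamma=0$. Flipping an attribute on every object changes no matching coefficient, so the joint law of the labels, the graph and the *LinkAsFilter* matrix is the same for all $\mu\in\{\pm\tau\}^k$. In these rows, $\rho=1$ is therefore the exact threshold for that matrix with the equal biases of [17]. No worst case over $\mu$ is needed.

For two examples take $a=4$ and $b=1$. Then $\rho_0=1/2$, so the links alone do not allow exact recovery.

**Polylogarithmically many attributes.** Let $Q=2$ and $k\sim\kappa\log^2n$. Evaluating (2) at $D=2$ gives

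$$\rho\le\frac12+\frac{16}{\kappa+8}.$$

For $\kappa>24$, every filter metric with $o(\log n)$ bits per link leaves polynomially many errors for some $\mu\in\mathcal M_n$. The *WtLinkAttr2* matrix allows exact recovery for all of them, since $\rho_0+Q=5/2$.

**As many attributes as objects.** Let $k=n$ and $\mu=(\tau,\dots,\tau)$. The *WtLinkAttr2* matrix allows exact recovery at $\tau^2=c\log n/n$ for every $c>1$. For the *LinkAsFilter* matrix, the third row puts the threshold at $s=\log(4/3)$, that is, at

$$\tau^2=\sqrt{2\log(4/3)/n}.$$

No other filter metric with $o(\tau^{-2})$ bits lowers this threshold for all sign patterns of the biases.

## 5 Related Work

The filter design and the data generator come from Neville, Adler and Jensen [17]. Their theoretical analysis concerns limiting eigenvectors and does not bound the information a metric retains.

For links alone, Abbe, Bandeira and Hall [1] and Mossel, Neeman and Sly [14] found the exact recovery threshold. Saad and Nosratinia [19], Abbe, Fan and Wang [2], Braun, Tyagi and Biernacki [7], Dreveton, Fernandes and Figueiredo [9], and Asadi et al. [4] obtain thresholds or error rates with attributes. In those papers the estimator sees the attributes. Their lower bounds do not measure the loss from filtering.

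Jog and Loh [11] and Yun and Proutière [20] give sharp results for link weights that are independent given the labels. Formally inserting Gaussian weights with means $\pm\Lambda$ and variance $k$ into their criterion gives $\frac{a+b}2-\sqrt{ab}\,e^{-s}$. This equals $\rho$ when $\gamma=0$. It is strictly larger when $\gamma>0$, since then $\psi(D)<sD$ for $D>0$. Treating matching coefficients as independent thus gives the wrong threshold in that regime. Brennan, Bresler and Huang [8] study when a masked Gram matrix of centered Gaussian vectors is close to one with independent entries. Their conditions require $k^2$ to exceed the number of links, which excludes polylogarithmic $k$.

The function $\phi(d)$ is half the squared signal-to-noise ratio that Ndaoud [16] found for Gaussian mixtures, with the degree in place of the sample size. Our Beta prior plays the role of his Gaussian prior. His lower bound relies on the estimator not knowing the mean. Here the estimator knows $\mu$, and the same expression arises from the restriction on the metric.

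The principle that short messages carry little information about an unknown direction is familiar from communication-constrained inference; see Acharya, Canonne and Tyagi [3] and Barnes, Han and Özgür [5]. Inequality (4) is a reverse hypercontractive inequality of the kind introduced by Borell [6] and developed by Mossel, Oleszkiewicz and Sen [15], and its tensorization step is standard. Liu, van Handel and Verdú [13] use such inequalities to prove converses in information theory. To our knowledge, the threshold (2) and its optimality over all short filter metrics are new.

## 6 Discussion and Conclusions

For two clusters under (1), the matching coefficient attains the best worst-case threshold and error exponent of any filter metric with $o(\tau^{-2})$ bits. Further gains require leaving that class. One can compare unlinked pairs or use longer weights, as in Section 3.4. One can also learn the similarity from the attributes of many objects, as Zhang, Levina and Zhu [21] do, which Proposition 2 does not cover.

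Three questions remain open. First, the lower bound applies to normalized cut, but we attain it with a different algorithm and do not determine the exponent of normalized cut itself. Second, when $\gamma>0$ the lower bound uses biases of unequal magnitude; for equal magnitudes in that regime we prove only achievability. Third, assumption (1) excludes a small number of strong attributes, which is the setting of the experiments in [17].

## Appendix

**Proof of Proposition 3.** Write $w=w_d$, $u_0=dw\le1$ and $u=(d-2t)\tanh w$. The vector $y=\sigma_ix_i$ has law $P_\mu$. For each $j\in J$ and each coordinate $l$,

$$\mathbb E\big[e^{-wy_lz_jx_{jl}}\mid y_l\big]=\cosh w\,(1-y_lz_j\sigma_j\mu_l\tanh w)\le\exp\Big(\frac{w^2}2-y_lz_j\sigma_j\mu_l\tanh w\Big).$$

The product over $j$ is at most $\exp(dw^2/2-uy_l\mu_l)$. Using $|\tanh v-v|\le|v|^3/3$,

$$\mathbb Ee^{-uy_l\mu_l}=\cosh(u\mu_l)\big(1-\mu_l\tanh(u\mu_l)\big)\le\exp\Big(g(u)\mu_l^2+\frac{|u|^3\mu_l^4}{3}\Big),$$

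where $g(u)=u^2/2-u$.

We have $|u|\le u_0$, so $|g(u)|\le3u_0/2$ and $|u|^3\le u_0$. Also $kdw^2=\Lambda u_0(1-u_0)$. Multiply over $l$ and use $\mu\in\mathcal M_n$. The logarithm of the expectation in Proposition 3 is then at most

$$\frac\Lambda2u_0(1-u_0)+\Lambda g(u)+2\sqrt\Lambda\,u_0 .$$

The function $g$ is 2-Lipschitz on $[-1,1]$, and $|u-u_0|\le2tw+dw^3/3\le2tw+u_0\tau^4/3$. Replacing $g(u)$ by $g(u_0)$ therefore gives the upper bound

$$-\frac{\Lambda u_0}{2}+4\Lambda wt+\frac23\Lambda\tau^4u_0+2\sqrt\Lambda\,u_0 .$$

Since $\phi(d)=\Lambda u_0/2$, the proposition follows. □

**Posterior calculations for Proposition 6.** Under either prior the posterior coordinates are independent. Let $S_l=\sum_jy_{jl}$. Then $\mathbb ES_l^2=d+d(d-1)\tau^2$.

*Beta prior ($\gamma>0$).* The posterior of $(1+\mu_l)/2$ is $\mathrm{Beta}(\alpha_+,\alpha_-)$, with $\alpha_\pm=\alpha+(d\pm S_l)/2\ge\alpha$. Hence

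$$m_l=\frac{S_l}{2\alpha+d},\qquad|m_l|\le\frac d{2\alpha+d}\to\frac{\gamma D}{1+\gamma D}<1.$$

The reciprocal moment of the Beta distribution gives

$$\mathbb E\Big[\frac{1\pm m_l}{1\pm\mu_l}\,\Big|\,y\Big]=\frac{\alpha_\pm}{\alpha_++\alpha_-}\cdot\frac{\alpha_++\alpha_--1}{\alpha_\pm-1}\le1+\frac1{\alpha-1}=1+O(\tau^2).$$

This proves regularity. Since $2\alpha+d=\tau^{-2}(1+\tau^2(d-1))$,

$$\frac12\mathbb E\|m\|_2^2=\frac{k\tau^4}{2}\cdot\frac{d}{1+\tau^2(d-1)}=(\psi(D)+o(1))\log n,$$

which gives (6).

*Two-point prior ($\gamma=0$).* Here $m_l=\tau\tanh(S_l\operatorname{artanh}\tau)$, so $|m_l|\le\tau$. Regularity follows from

$$\mathbb E\Big[\frac{1\pm m_l}{1\pm\mu_l}\,\Big|\,y\Big]-1=\mathbb E\Big[\frac{(\mu_l-m_l)^2}{(1\pm m_l)(1\pm\mu_l)}\,\Big|\,y\Big]\le\frac{\tau^2}{(1-\tau)^2}.$$

Since $\tau^2d\to0$,

$$\frac12\mathbb E\|m\|_2^2\le\frac{k\tau^2}{2}(\operatorname{artanh}\tau)^2(d+d^2\tau^2)=(sD+o(1))\log n.$$

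This is (6), because $\psi(D)=sD$ when $\gamma=0$. □
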